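\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}

\title{Deception with Side Information under Compressed Enrollment: The Exact Trade-off for the Binary Symmetric Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers a biometric authentication system that stores its enrollment at rate $R$ and must accept every query within distortion $\Delta$ of the enrollment. The adversary has correlated side information and makes $e^{nL}$ attempts. Kang, Cao and Liu found the deception exponent for one attempt and no compression. For finite memoryless sources, we give a rate above which compression leaves the exponent unchanged. For a uniform source with Hamming distortion and side information from a $q$-ary symmetric channel, we prove that this rate is the smallest possible whenever the exponent is positive. For the same source we determine the exponent below this rate: at every rate if $q=2$, and on an interval of rates if $q\ge3$. The converse couples the enrollment with a noisy copy of itself, one position at a time.
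\end{abstract}
\textbf{Keywords}: Biometric authentication, Compressed enrollment, Side information, Binning, Coupling

\section{Introduction}
A biometric authentication system records a measurement of a user, called the enrollment, and later compares a query with it. Two measurements of the same feature rarely agree, so every query within a given distortion of the enrollment has to be accepted. A system that keeps only a compressed template must accept more, namely every query that is close to some sequence with the same template. This helps an adversary who forges a query from correlated side information.

Ahlswede, Yang and Zhang \cite{AYZ} characterized the trade-off between the compression rate and the false acceptance exponent when the query is independent of the enrollment; see also \cite{IW}. For a correlated query, they obtained bounds that do not meet in general. As we understand them, these bounds concern the smallest rate at which false acceptance can be made to vanish, and we claim no novelty for the value of that rate. Kang, Cao and Liu \cite{KCL} allowed the adversary to process its side information arbitrarily, and found the optimal deception exponent when the enrollment is not compressed. Later work treated repeated guesses \cite{NOS}, side information produced by the legitimate party \cite{IsW}, and side information that reaches the guesser at a limited rate \cite{WJ}. In these papers, a guess is still compared with the uncompressed source.

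A neighboring line of work is distributed hypothesis testing, where a small probability of false rejection is allowed. The quantize-and-bin scheme for that problem is due to Shimokawa, Han and Amari \cite{SHA}, and converse bounds appear in \cite{RW,HLPS,WG,WW}. These results do not determine the exponent when false rejection is forbidden.

In this paper, we extend the theorem of \cite{KCL} to compressed enrollment and multiple attempts, with no false rejection. For finite memoryless sources, we show that the uncompressed exponent is retained above an explicit rate. Our main result concerns a uniform source with Hamming distortion whose side information comes from a symmetric channel. For the binary alphabet, we find the complete trade-off among the rate, the number of attempts and the deception exponent. For larger alphabets, we find the rate at which compression starts to lower the exponent, and the trade-off on an interval below that rate. We do not determine the trade-off for general sources.

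Section II formulates the problem and states the results. Section III contains the achievability proofs, Section IV contains the converse, and Section V concludes the paper.

\section{Problem Formulation and Main Result}
\subsection{Problem Formulation}
The enrollment $X^n$ and the side information $Y^n$ are i.i.d.\ with joint distribution $P$ on a finite set $\mathcal X\times\mathcal Y$. Queries are written in a finite alphabet $\hat{\mathcal X}$. Given $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$, let $d(x^n,z^n)=\frac1n\sum_i d(x_i,z_i)$. We fix a threshold $\Delta>\min\{d(x,z):P_X(x)>0\}$. Logarithms are natural, $|a|^+=\max\{a,0\}$, and we use the standard estimates for types \cite[Chapter 2]{CK}.

A system of rate $R>0$ stores the template $g(X^n)$, where $g:\mathcal X^n\to\{1,\dots,\lceil e^{nR}\rceil\}$. The sequences with a common template form a \emph{cell}. A query within distortion $\Delta$ of the enrollment may never be rejected. Hence, if the cell is $A$, the system must accept the set
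\begin{align}
\Gamma(A)\triangleq\{z^n:d(A,z^n)\le\Delta\},\qquad d(A,z^n)\triangleq\min_{x^n\in A}d(x^n,z^n),
\end{align}
and it gains nothing by accepting more.

The adversary knows $g$ and observes $Y^n$, but not the template. It makes $K=\lceil e^{nL}\rceil$ attempts, where $L\ge0$. A failed attempt reveals only its failure, so the attempts can be fixed in advance as deception functions $f_1,\dots,f_K:\mathcal Y^n\to\hat{\mathcal X}^n$. Randomizing them does not increase the maximal success probability.

\begin{Def}
Let $A(X^n)$ be the cell containing $X^n$. The optimal deception probability and the deception exponent are
\begin{align}
\mathsf P_n(R,L)&\triangleq\min_g\max_{f_1,\dots,f_K}\Prob\big(f_k(Y^n)\in\Gamma(A(X^n))\text{ for some }k\big),\\
E(R,L)&\triangleq\liminf_{n\to\infty}-\frac1n\log\mathsf P_n(R,L).
\end{align}
\end{Def}

We write $R=\infty$ for the uncompressed system. Clearly, $E(R,L)$ is non-decreasing in $R$ and is at most $E(\infty,L)$. Theorem 1 of \cite{KCL} states that
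\begin{align}
E(\infty,0)=\min_Q\{D(Q\|P)+R_{SI}(Q,\Delta)\},\label{kcl}
\end{align}
where $R_{SI}(Q,\Delta)$ is the minimum of $I(X;Z|Y)$ subject to $(X,Y)\sim Q$ and $\E d(X,Z)\le\Delta$. The arbitrarily small slack in $\Delta$ used in \cite{KCL} does not matter, because the right side of (\ref{kcl}) is convex, hence continuous, in $\Delta$.

\subsection{The Symmetric Source}
Let $\mathcal X=\mathcal Y=\hat{\mathcal X}=\mathbb Z_q$ with $q\ge2$, let $d$ be the Hamming distortion, and put $\theta=1-1/q$. For $0\le t\le\theta$, the symmetric channel $W_t$ keeps its input with probability $1-t$ and otherwise outputs one of the other letters uniformly. Two such channels compose as $W_rW_t=W_{r*t}$, where
\begin{align}
1-\frac{r*t}{\theta}=\Big(1-\frac r\theta\Big)\Big(1-\frac t\theta\Big).
\end{align}
Let $\pi_r=W_r(\cdot|0)$. Its entropy is
\begin{align}
h(r)=-r\log r-(1-r)\log(1-r)+r\log(q-1),
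\end{align}
which is concave and increasing on $[0,\theta]$. We write $D_2(\cdot\|\cdot)$ for the binary divergence.

In the \emph{symmetric source}, $X$ is uniform and $P_{Y|X}=W_p$, with $0<\Delta<p\le\theta$. For $0\le r\le\theta$ and $0<s\le\theta$, define
\begin{align}
S(r,s)&\triangleq\min_{V:\,(\pi_rV)(0)\ge1-s}D(V\|W_p|\pi_r)\label{Sprimal}\\
&=\max_{\beta\ge0}\Big\{(1-s)\beta-(1-r)\log\big((1-p)e^\beta+p\big)-r\log\Big(1+\frac{p(e^\beta-1)}{q-1}\Big)\Big\},\label{Sdual}
\end{align}
where $V$ ranges over channels and (\ref{Sdual}) is the Lagrange dual of (\ref{Sprimal}). The function $S$ is continuous, is non-increasing in $s$, and vanishes for $s\ge r*p$. By the Chernoff bound, a sequence at distance $r$ from a given center is carried by $W_p^n$ to within distance $s$ of that center with probability at most $e^{-nS(r,s)}$.

\subsection{Main Result}
The first theorem holds for any $P$ and $d$. Let $R_{RD}(Q,\Delta)$ be the ordinary rate distortion function of a distribution $Q$ on $\mathcal X$, equal to $\infty$ when $\Delta$ is infeasible for $Q$.

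\begin{Theo}\label{general}
Let $\Lambda\triangleq\max_Q\{H(Q)-R_{RD}(Q,\Delta)-D(Q\|P_X)\}$. Then
\begin{align}
E(R,L)\ge\min\{E(\infty,L),\,R-L-\Lambda\}.
\end{align}
In particular, $E(R,L)=E(\infty,L)$ for all $R\ge R_c\triangleq E(\infty,L)+L+\Lambda$.
\end{Theo}

For the symmetric source, call $r\in[0,\theta-\Delta]$ \emph{admissible} if $h(r+\Delta)+L\le\log q$. In that case, define $s_r\in[r+\Delta,\theta]$ by $h(s_r)=h(r+\Delta)+L$. Let
\begin{align}
E^*(R,L)\triangleq\max_{r\text{ admissible}}\Big|\min\big\{S(r,s_r),\ R-L-h(r+\Delta)+h(r)\big\}\Big|^+.\label{formula}
\end{align}
Our main result is as follows.

\begin{Theo}\label{main}
Consider the symmetric source, and let $0\le L<h(p)-h(\Delta)$.
\begin{enumerate}
\item If $q=2$, then $E(R,L)=E^*(R,L)$ for every $R>0$.
\item For every $q$, we have $E(\infty,L)=D_2(s_0\|p)$, and $E(R,L)=E(\infty,L)$ if and only if
\begin{align}
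R\ge R_c=D_2(s_0\|p)+L+h(\Delta).\label{critical}
\end{align}
\item If $q\ge3$, then $E(R,L)\ge E^*(R,L)$ for every $R>0$. There is $R_0<R_c$, depending on $q,p,\Delta,L$, such that equality holds for all $R\ge R_0$.
\end{enumerate}
\end{Theo}

Since $D_2(s_0\|p)\to0$ as $L\uparrow h(p)-h(\Delta)$, the exponent is zero for all $L$ outside the stated range.

For a single attempt, other kinds of side information can be handled with a secret key. By this we mean that $g$ is selected by a random variable that is independent of $(X^n,Y^n)$, hidden from the adversary, and not counted in the rate.

\begin{Cor}\label{keyed}
Let $X$ be uniform on $\mathbb Z_q$, let $d$ be the Hamming distortion, and let $\mathcal Y$ be finite. Let $p>\Delta$ be the smallest error probability in guessing $X$ from $Y$. Suppose that some optimal, possibly randomized, guessing rule makes the channel from $X$ to the guess equal to $W_p$. Then Theorem \ref{main} holds with $L=0$ for systems with a secret key.
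\end{Cor}

The condition on the guessing rule holds for erasure channels, which model a partial fingerprint, and for all binary-input symmetric channels.

\emph{Remark}: For $L=0$, the attack in our converse simply submits $Y^n$. Thus, for $q=2$, (\ref{formula}) is also the optimal exponent of the acceptance probability of a correlated query, for fixed-length templates with no false negatives. For $p=1/2$, the converse reduces to the exponential form of Harper's isoperimetric inequality \cite{Harper}.

\emph{Remark}: Some restriction on the rate is needed in part 3. Take $q=4$, $p=3/4$, $L=0$ and small $\Delta$. Then $E^*$ is zero up to the rate $D_2(\frac34-\Delta\|\frac34)\sim\frac83\Delta^2$. A binary system applied to one bit of each letter has a positive exponent above the smaller rate $D_2(\frac12-\Delta\|\frac12)\sim2\Delta^2$.

\section{The Achievability}
In this section, we construct the systems. The adversary chooses its queries after seeing $g$, so an average over random codes is not enough. We control all queries at once with the following form of the Chernoff bound.

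\begin{Lem}\label{chernoff}
If $\xi_j\in[0,w]$ are independent and $\sum_j\E\xi_j\le\mu$, then $\Prob(\sum_j\xi_j>2\mu+\kappa w)\le e^{-\kappa}$.
\end{Lem}
Indeed, $e^x\le1+2x$ on $[0,1]$ gives $\E\exp(\sum_j\xi_j/w)\le e^{2\mu/w}$, and Markov's inequality applies.

\subsection{Proof of Theorem \ref{general}}
Give each $x^n$ an independent uniform label from a set of size $M=\lfloor e^{nR}/(n+1)^{|\mathcal X|}\rfloor$. The template consists of the type $Q$ of $x^n$ and its label. Let $\mathcal N_Q(z^n)$ be the set of sequences of type $Q$ within distortion $\Delta$ of $z^n$. Counting conditional types gives
\begin{align}
|\mathcal N_Q(z^n)|\le\ell_Q\triangleq(n+1)^{|\mathcal X||\hat{\mathcal X}|}e^{n(H(Q)-R_{RD}(Q,\Delta))}.
\end{align}
A query $z^n$ is accepted exactly when the stored label occurs in $\mathcal N_Q(z^n)$. We may ignore the types for which all these sets are empty. For the other types, every sequence is within distortion $\Delta$ of some query.

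Fix $y^n$, $z^n$ and a conditional type class $T$ given $y^n$, whose members have type $Q$. Condition on the labels in $\mathcal N_Q(z^n)$. By Lemma \ref{chernoff}, except with probability $e^{-\kappa}$, at most $2|T|\ell_Q/M+\kappa$ members of $T\setminus\mathcal N_Q(z^n)$ carry one of these labels. There are only exponentially many triples $(y^n,z^n,T)$. Hence, if $\kappa$ is a large enough integer multiple of $n$, one labeling satisfies all these bounds. We fix it.

Now fix $y^n$ and $K$ queries. The members of $T$ for which deception succeeds are covered by three sets:
\begin{itemize}
\item those within distortion $\Delta$ of one of the queries;
\item a set of at most $\kappa K$ sequences;
\item a set of at most $2K|T|\ell_Q/M$ sequences.
\end{itemize}
Any $K$ sequences of the second set can be matched by $K$ attempts against the uncompressed system. Also, the members of $T$ are equally likely given $y^n$. Summing over $T$ and $y^n$, we obtain
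\begin{align}
\mathsf P_n(R,L)\le\big(1+\kappa(n+1)^{|\mathcal X||\mathcal Y|}\big)\mathsf P_n(\infty,L)+\sum_Qe^{-nD(Q\|P_X)}\frac{2K\ell_Q}{M}.
\end{align}
The last sum is at most $e^{-n(R-L-\Lambda)+o(n)}$, which proves the theorem.

\subsection{The Symmetric Source}
We show that $E(R,L)\ge E^*(R,L)$ for every $q$. The system quantizes and bins as in \cite{SHA}, and avoids false rejection by the triangle inequality as in \cite{IW}.

Fix an admissible $r$ and put $s=s_r$. A Hamming ball of radius $\rho\le\theta$ has $B_\rho=e^{nh(\rho)+o(n)}$ elements. Let $\kappa=3n\log q$, and draw $N=\lceil\kappa q^n/B_r\rceil$ codewords $\tilde x_j^n$ independently and uniformly. Define
\begin{align}
\mathcal N(z^n)\triangleq\{j:d(\tilde x_j^n,z^n)\le r+\Delta\},\qquad\ell\triangleq5\kappa B_{r+\Delta}/B_r.
\end{align}
A given $x^n$ is farther than $r$ from all codewords with probability at most $e^{-\kappa}$. By Lemma \ref{chernoff}, a given $z^n$ has $|\mathcal N(z^n)|>\ell$ with probability at most $e^{-\kappa}$. We can therefore fix a codebook for which neither event ever occurs.

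Let $j(x^n)$ be the first index with $d(\tilde x_j^n,x^n)\le r$. Give each index an independent uniform label from a set of size $\lceil e^{nR}\rceil$, and let $g(x^n)$ be the label of $j(x^n)$. By the triangle inequality, $z^n$ is accepted only if the stored label occurs in $\mathcal N(z^n)$.

For any center $\tilde x^n$, put $\omega=\Prob(d(\tilde x^n,Y^n)\le s\mid d(\tilde x^n,X^n)\le r)$. We have
\begin{align}
-\frac1n\log\omega&\ge\min_{0\le r'\le r}\{h(r)-h(r')+S(r',s)\}-o(1)\label{om1}\\
&=S(r,s)-o(1),\label{om2}
\end{align}
where (\ref{om1}) follows by conditioning on $r'=d(\tilde x^n,X^n)$. To see (\ref{om2}), note that
\begin{align}
S(r',s)+\log q-h(r')=\min\{D(Q\|P):Q_X=\pi_{r'},\ Q_Y(0)\ge1-s\}
\end{align}
is convex in $r'$. Without the constraint on $Q_X$, the minimizer is $Q(x,y)=\pi_s(y)W_p(x|y)$, which has $r'=s*p\ge r$. Hence this convex function is non-increasing on $[0,r]$.

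Let $w_j(y^n)=\Prob(j(X^n)=j,\,Y^n=y^n)$. It is at most $\Prob(d(\tilde x_j^n,X^n)\le r,\,Y^n=y^n)$. The latter is a non-increasing function of $d(\tilde x_j^n,y^n)$, because $p\le\theta$, and its sum over the ball of radius $s$ around $\tilde x_j^n$ is $q^{-n}B_r\omega$. Call $j$ \emph{far} from $y^n$ if $d(\tilde x_j^n,y^n)>s$. For such $j$, it follows that
\begin{align}
w_j(y^n)\le\bar w\triangleq q^{-n}\omega B_r/B_s.
\end{align}

Fix $(y^n,z^n)$ and condition on the labels in $\mathcal N(z^n)$. Consider the far indices outside $\mathcal N(z^n)$ that carry one of these labels. Since $\sum_jw_j(y^n)=q^{-n}$, Lemma \ref{chernoff} bounds their total weight by $2q^{-n}\ell e^{-nR}+\kappa\bar w$, except with probability $e^{-\kappa}$. As $q^{2n}e^{-\kappa}<1$, one labeling satisfies this bound for all pairs. The far indices inside $\mathcal N(z^n)$ add at most $\ell\bar w$. Counting every index that is not far as a deception, we get
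\begin{align}
\mathsf P_n(R,L)&\le Nq^{-n}B_r\omega+Kq^n\big((\ell+\kappa)\bar w+2q^{-n}\ell e^{-nR}\big)\nonumber\\
&\le e^{o(n)}\Big(e^{-nS(r,s)}+e^{-n(R-L-h(r+\Delta)+h(r))}\Big),\label{ach}
\end{align}
where (\ref{ach}) follows from (\ref{om2}) and $KB_{r+\Delta}/B_s=e^{o(n)}$. Hence $E(R,L)\ge E^*(R,L)$.

\subsection{Systems with a Secret Key}
For Corollary \ref{keyed}, we use the same codebook with $s=r+\Delta$. The key consists of the labels and a uniform shift in $\mathbb Z_q^n$, which is added to both the enrollment and the query. The shifted enrollment is uniform and independent of the error pattern $f_1(Y^n)-X^n$.

Given $Y^n$, the positions are in error independently. The weight of the error pattern is therefore stochastically smallest under the optimal letter-by-letter rule, where it is binomial with parameters $n$ and $p$. Moreover, the size of the intersection of two Hamming balls is non-increasing in the distance between their centers. Indeed, when all positions but one are fixed, each ball contains no letter, only the letter of its center, or all letters.

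Thus the index of the enrollment lies in the list $\mathcal N$ of the query with probability at most $Nq^{-n}B_r\omega$. Otherwise, acceptance requires a label collision, which has probability at most $\ell e^{-nR}$. This gives (\ref{ach}) with $L=0$.

\section{The Converse}
In this section, we attack an arbitrary system for the symmetric source. The proof has three steps. We first select noise levels at which a noisy copy of the enrollment can just be turned into an accepted query. We then bound the cost of making $Y^n$ behave like this copy by single-letter quantities. Finally, we optimize these quantities.

Cells with fewer than $q^n/(2\lceil e^{nR}\rceil)$ elements have total probability at most $1/2$. Our attack does not depend on the system. It is therefore enough to bound its success probability when $X^n$ is uniform on a set $A$ with
\begin{align}
|A|\ge q^n/(2\lceil e^{nR}\rceil)\label{large}
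\end{align}
and $\Gamma(A)$ is accepted. For each $n$, let $A$ be the set for which this probability is smallest, and let $E$ be the upper limit of its normalized negative logarithm. Then $E(R,L)\le E$. We may assume $E>0$, and we work along a subsequence that attains the upper limit.

\medskip
\noindent\textbf{Step 1 Noise selection:} Let $J=\lceil n^{1/4}\rceil$ and $\gamma=p/J$, and consider the grid $\{\gamma,2\gamma,\dots,p\}$. If $L=0$, the adversary submits $Y^n$. If $L>0$, it picks grid points $t\le u$ uniformly at random, takes the smallest $\tau$ with $t*\tau=u$, and submits $K$ independent outputs of $W_\tau^n$ with input $Y^n$.

Let $\mu_t$ be the output distribution of $W_t^n$ when the input is uniform on $A$. For $x^n\in A$ and $Z^n\sim W_t^n(\cdot|x^n)$, define
\begin{align}
\delta_t(x^n)\triangleq\E\,d(A,Z^n),\qquad\eta_t(x^n)\triangleq-\frac1n\E\log\mu_t(Z^n).
\end{align}
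The outputs of $W_t$ and $W_{t'}$ can be coupled to differ with probability $|t-t'|$. Hence $\delta_t$ is $1$-Lipschitz in $t$, and $\delta_t\le t$. For $t\in[\Delta/2,p]$, the entries of $W_t$ are bounded away from zero. On this interval, $\frac1n\log\mu_t(z^n)$ is therefore Lipschitz in $t$ and changes by $O(1/n)$ when one letter of $z^n$ changes. Thus $\eta_t$ is also Lipschitz there, uniformly in $n$.

For each $x^n\in A$, let $t$ be the largest grid point with $\delta_t(x^n)\le\Delta-\gamma$. For large $n$, we have $t\ge\Delta-2\gamma\ge\Delta/2$. If $L=0$, put $u=t$. Otherwise, let $u\ge t$ be the largest grid point with $\eta_u(x^n)\le\eta_t(x^n)+L$. Some pair $(t,u)$ is shared by a subset $A'\subset A$ with $|A'|\ge|A|/J^2$. We fix this pair and its $\tau$.

From now on, $X^n$ is uniform on $A'$, and $\nu_\rho$ is the distribution of its output through $W_\rho^n$. Since $\nu_\rho\le J^2\mu_\rho$, we have $0\le D(\nu_\rho\|\mu_\rho)\le2\log J$, and so
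\begin{align}
\frac1nH(\nu_\rho)=\E\,\eta_\rho(X^n)+o(1).\label{ent}
\end{align}

Pass $X^n$ through $W_t^n$ to obtain $Z^n$, and pass $Z^n$ through $W_\tau^n$ to obtain $\bar Z^n\sim\nu_u$. McDiarmid's inequality \cite{McD} states that a function of $n$ independent variables, each of which changes it by at most $c/n$, deviates from its mean by more than $\gamma$ with probability at most $2e^{-2n\gamma^2/c^2}$. We apply it, given $X^n$, to $d(A,Z^n)$, $\frac1n\log\mu_t(Z^n)$ and $\frac1n\log\mu_u(\bar Z^n)$. It shows that the event
\begin{align}
\mathcal E\triangleq\big\{Z^n\in\Gamma(A),\ \mu_t(Z^n)\le e^{n(L+2\gamma)}\mu_u(\bar Z^n)\big\}
\end{align}
has probability $1-o(1)$. Define $\Omega\triangleq\{y^n:W_\tau^n(\Gamma(A)|y^n)\ge e^{-n(L+3\gamma)}\}$. Using $\nu_t\le J^2\mu_t$ and the symmetry of the matrix $W_\tau$, we get
\begin{align}
\Prob(\mathcal E,\ \bar Z^n\notin\Omega)\le J^2e^{n(L+2\gamma)}\sum_{y^n\notin\Omega}\mu_u(y^n)W_\tau^n(\Gamma(A)|y^n)\le J^2e^{-n\gamma}.
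\end{align}
Hence $\nu_u(\Omega)\to1$.

If $Y^n\in\Omega$ and the adversary picks this $\tau$, it succeeds with probability at least $1-\exp(-e^{-3n\gamma})\ge\frac12e^{-3n\gamma}$. Its success probability on $A$ is thus at least $\frac12J^{-4}e^{-3n\gamma}\nu_p(\Omega)$. The data processing inequality gives $-\nu_u(\Omega)\log\nu_p(\Omega)\le D(\nu_u\|\nu_p)+\log2$, and this divergence is $O(n)$. Therefore
\begin{align}
E\le\frac1nD(\nu_u\|\nu_p)+o(1).\label{step1}
\end{align}
Since $E>0$, we have $t\le u<p$ for large $n$. The choice of $t$ and $u$, the Lipschitz bounds and (\ref{ent}) then give
\begin{align}
\E\,d(A,Z^n)\ge\Delta-2\gamma,\qquad\frac1n\big(H(\nu_u)-H(\nu_t)\big)\ge L-o(1).\label{maximal}
\end{align}

\medskip
\noindent\textbf{Step 2 Coupling:} For a distribution $\pi$ on $\mathbb Z_q$ and any $0<t\le p$, define
\begin{align}
G_t(\pi)&\triangleq H(\pi W_t)-H(\pi),\\
T_t(\pi)&\triangleq\tfrac12\|\pi-\pi W_t\|_1,\\
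C_t(\pi)&\triangleq\min_{V:\,\pi V=\pi W_t}D(V\|W_p|\pi).\label{defC}
\end{align}
These are the entropy gain, the distortion and the divergence cost of moving $\pi$ to $\pi W_t$. They are invariant under permutations of the letters. We refer to point masses as \emph{vertices}.

\begin{Lem}\label{props}
The three functions are continuous in $(t,\pi)$, and
\begin{align}
G_t(\pi_r)=h(r*t)-h(r),\qquad T_t(\pi_r)=r*t-r,\qquad C_t(\pi_r)=S(r,r*t).
\end{align}
The function $G_t$ is strictly convex with range $[0,h(t)]$, and $G_t(\pi_r)$ decreases strictly from $h(t)$ to $0$ as $r$ runs over $[0,\theta]$.

For $0<t<u<p$, the functions $T_u$, $C_u$ and $G_u-G_t$ are convex in $\pi$, and are smooth in $(t,u,\pi)$ near the vertices. Their maxima are $u$, $D_2(u\|p)$ and $h(u)-h(t)$, respectively, and are attained only at the vertices.
\end{Lem}

\begin{IEEEproof}
Put $a=1-t/\theta$ and $c=(1-a)/q$. Then $G_t(\pi)=\sum_x\chi(\pi(x))$, where $\chi(y)=y\log y-(ay+c)\log(ay+c)$ has $\chi''>0$. A strictly convex symmetric function is smallest at the uniform distribution and largest only at the vertices. This proves the claims on $G_t$. It also proves those on $G_u-G_t$, which equals $G_\tau(\pi W_t)$ for $t*\tau=u$; the same calculation applies to any $\tau\in(0,\theta]$. The claims on $T_u$ follow from $T_u(\pi)=\frac u\theta\sum_x|\pi(x)-1/q|^+$.

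For $C_u$ with $0<u\le p$, consider
\begin{align}
\max_{\beta\in\mathbb R^q}\Big\{\sum_z(\pi W_u)(z)\beta_z-\sum_x\pi(x)\log\sum_zW_p(z|x)e^{\beta_z}\Big\}.\label{dual}
\end{align}
Both $\pi W_u$ and $W_p$ are strictly positive. Hence, modulo constant vectors, the objective tends to $-\infty$ at infinity and has a negative definite Hessian. Its maximizer is unique, and is smooth in $(u,\pi)$ by the implicit function theorem. Stationarity says that $V_\beta(z|x)\propto W_p(z|x)e^{\beta_z}$ satisfies $\pi V_\beta=\pi W_u$. For every other such $V$, the divergence $D(V\|W_p|\pi)$ exceeds (\ref{dual}) by $D(V\|V_\beta|\pi)$. So $C_u$ equals (\ref{dual}), and is smooth and convex.

For $\pi=\pi_r$, uniqueness forces the maximizer to have the form $(\beta,0,\dots,0)$, and $\beta\ge0$ because $r*u\le r*p$. This gives (\ref{Sdual}).

Finally, $V=W_u$ is feasible, so $C_u\le D_2(u\|p)$, with equality at the vertices. Equality elsewhere would force $W_u(\cdot|x)=V_\beta(\cdot|x)$ for two letters $x,x'$. When $u<p$, this implies both $\beta_x>\beta_{x'}$ and $\beta_{x'}>\beta_x$, which is impossible.
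\end{IEEEproof}

For a noise level $t$, let $Z^n$ be the output of $W_t^n$ with input $X^n$, and put $U_i=(X^{i-1},Z_{i+1}^n)$. Let $\Pi_t$ be the random distribution $P_{X_i|U_i}(\cdot|U_i)$ at an independent, uniformly chosen position $i$.

The choice of $U_i$ is the classical one from the entropy characterization problem \cite[Chapter 15]{CK}, and coupling one position at a time follows Marton \cite{Marton}. Inequality (\ref{c3}) below is essentially the primal form of a bound of Wen and Gohari \cite[eq.~(18)]{WG}. Transport along a noise semigroup was used for Gaussian hypothesis testing in \cite{HLPS}. What we need here is that the same $\Pi_t$ governs the entropy, the distortion and the divergence.

\begin{Lem}\label{coupling}
For any $0<t\le u\le p$,
\begin{align}
H(\nu_t)-H(X^n)&=n\,\E G_t(\Pi_t),\label{c1}\\
\E\,d(A,Z^n)&\le\E T_t(\Pi_t),\label{c2}\\
D(\nu_t\|\nu_p)&\le n\,\E C_t(\Pi_t),\label{c3}\\
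D(\nu_t\|\nu_p)&\le n\log q-H(\nu_t),\label{c4}\\
\E G_t(\Pi_u)&\le\E G_t(\Pi_t).\label{c5}
\end{align}
\end{Lem}

\begin{IEEEproof}
If $X_i$ has distribution $\pi$ given $U_i$, then $Z_i$ has distribution $\pi W_t$ given $U_i$. Summing
\begin{align}
H(X^{i-1},Z_i^n)-H(X^i,Z_{i+1}^n)=H(Z_i|U_i)-H(X_i|U_i)
\end{align}
over $i$ gives (\ref{c1}).

For each $\pi$, choose a channel $V_\pi$ with $\pi V_\pi=\pi W_t$. Given $X^n$, generate $\tilde Z_n,\tilde Z_{n-1},\dots,\tilde Z_1$ in this order. At position $i$, compute $\pi=P_{X_i|U_i}(\cdot|X^{i-1},\tilde Z_{i+1}^n)$ and draw $\tilde Z_i$ from $V_\pi(\cdot|X_i)$.

We claim that $(X^i,\tilde Z_{i+1}^n)$ is distributed as $(X^i,Z_{i+1}^n)$ for every $i$. This is trivial for $i=n$. If it holds for $i$, then given $(X^{i-1},\tilde Z_{i+1}^n)$, the letter $X_i$ has distribution $\pi$. So $\tilde Z_i$ has distribution $\pi V_\pi=\pi W_t$, which is the claim for $i-1$. In particular, $\tilde Z^n\sim\nu_t$.

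Take $V_\pi$ from a maximal coupling of $\pi$ and $\pi W_t$. Since $X^n\in A$, we get $\E d(A,\tilde Z^n)\le\E d(X^n,\tilde Z^n)=\E T_t(\Pi_t)$, which is (\ref{c2}). Take instead the minimizer in (\ref{defC}). Then data processing and the chain rule give
\begin{align}
D(\nu_t\|\nu_p)\le D(P_{\tilde Z^n|X^n}\|W_p^n|P_{X^n})=n\,\E C_t(\Pi_t),
\end{align}
which is (\ref{c3}).

For (\ref{c4}), choose $\sigma$ with $t*\sigma*\sigma=p$, and pass $Z^n$ through $W_\sigma^n$ to obtain $\check Z^n$. Compare the distribution of $(\check Z^n,Z^n)$ with $P_{\check Z^n}\times W_\sigma^n$, whose second marginal is $\nu_p$. By data processing and the symmetry of $W_\sigma$,
\begin{align}
D(\nu_t\|\nu_p)\le\E\log\frac{\nu_t(Z^n)W_\sigma^n(\check Z^n|Z^n)}{P_{\check Z^n}(\check Z^n)W_\sigma^n(Z^n|\check Z^n)}=H(\check Z^n)-H(\nu_t)\le n\log q-H(\nu_t).
\end{align}

Finally, the output of $W_u^n$ is a letter-by-letter degraded version of $Z^n$. Hence $\Pi_u$ can be realized as a conditional expectation of $\Pi_t$, and (\ref{c5}) follows from the convexity of $G_t$.
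\end{IEEEproof}

We now return to the pair $(t,u)$ of Step 1. Along a further subsequence, $t$ and $u$ converge, and $\Pi_t$ and $\Pi_u$ converge in distribution. We call the limits $t$, $u$, $\Pi$ and $\Pi'$. We obtain
\begin{align}
\E T_t(\Pi)&\ge\Delta,\label{s1}\\
\E G_u(\Pi')-L&\ge\E G_t(\Pi)\ge\E G_t(\Pi'),\label{s2}\\
E&\le\min\{\E C_u(\Pi'),\ R-\E G_u(\Pi')\},\label{s3}
\end{align}
where (\ref{s1}) follows from (\ref{maximal}) and (\ref{c2}), and (\ref{s2}) follows from (\ref{maximal}), (\ref{c1}) and (\ref{c5}). For (\ref{s3}), combine (\ref{step1}) with (\ref{c1}), (\ref{c3}) and (\ref{c4}) at level $u$, and use $H(X^n)=\log|A'|\ge n(\log q-R)-o(n)$, which follows from (\ref{large}).

Since $E>0$ and $C_p=0$, we have $u<p$. If $L=0$, then $t=u$ and $\Pi'=\Pi$. If $L>0$, then (\ref{s2}) forces $t<u$.

\medskip
\noindent\textbf{Step 3 Optimization:} We show that $\Pi$ and $\Pi'$ can be replaced by distributions of the form $\pi_r$. For $q=2$, $p=1/2$ and $\psi=C_u$, the next lemma is equivalent to Mrs.\ Gerber's lemma \cite{WZ}.

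\begin{Lem}\label{extremal}
Let $0<t<u<p$, and let $\psi$ be one of $T_u$, $C_u$ and $G_u-G_t$. For a random distribution $\Pi$, define $r\in[0,\theta]$ by $G_u(\pi_r)=\E G_u(\Pi)$. If $q=2$, then
\begin{align}
\E\psi(\Pi)\le\psi(\pi_r).\label{ext}
\end{align}
If $q\ge3$ and $0<t_0<u_0<p$, there is $\epsilon>0$ such that (\ref{ext}) holds whenever $r$, $|t-t_0|$ and $|u-u_0|$ are at most $\epsilon$. The parameter $t$ plays a role only when $\psi=G_u-G_t$.
\end{Lem}

\begin{IEEEproof}
Let $q=2$. All the functions depend only on $m=|\pi(0)-\pi(1)|$, and primes will denote derivatives in $m$. Put $a=1-2u$ and $b=1-2p$, so that $0\le b<a<1$. Then
\begin{align}
G_u'=\artanh m-a\artanh(am)=\sum_{k\text{ odd}}(1-a^{k+1})\frac{m^k}{k},\label{Gprime}
\end{align}
which is positive and increasing on $(0,1)$. It suffices to show that $\psi'/G_u'$ is non-increasing. Then $\psi$ is a concave function of $G_u$, and (\ref{ext}) is Jensen's inequality. For $T_u=um$, this is immediate.

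For the other two functions, we use the rule of Biernacki and Krzy\.z \cite{BK}: if $w_k>0$ and the sequence $\lambda_k$ is monotone, then $\sum_k\lambda_kw_kv^k/\sum_kw_kv^k$ is monotone in $v>0$ in the same direction, inside the interval of convergence. Indeed, its derivative in $\log v$ is the covariance of $\lambda_k$ and $k$ under weights proportional to $w_kv^k$.

By (\ref{Gprime}), the coefficient ratios of $G_t'/G_u'$ have the form $(1-e^{-\alpha x})/(1-e^{-\alpha'x})$, with $x=k+1$ and $0<\alpha<\alpha'$. The logarithmic derivative in $x$ is $\alpha/(e^{\alpha x}-1)-\alpha'/(e^{\alpha'x}-1)$, which is positive because $y/(e^y-1)$ decreases. So $G_t'/G_u'$ is non-decreasing, which settles $\psi=G_u-G_t$.

For $C_u$, write the letters as $\pm1$ and put $w=\tanh\beta$. Then (\ref{dual}) becomes
\begin{align}
C_u=\max_\beta\Big\{m\big(a\beta-\artanh(bw)\big)-\log\cosh\beta-\tfrac12\log(1-b^2w^2)\Big\},
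\end{align}
and the stationarity condition is
\begin{align}
m=\frac{(1-b^2)w}{a-b+b(1-ab)w^2}.
\end{align}
Let $c=(a-b)/(1-ab)\in(0,1)$ and substitute $w=cv$. The condition becomes
\begin{align}
m=\frac{v+bcv}{1+bcv^2},\qquad\text{equivalently}\qquad am=\frac{bv+cv}{1+bcv^2}.
\end{align}
Here $m$ increases from $0$ to $1$ as $v$ does. The envelope theorem, (\ref{Gprime}) and the addition formula for $\artanh$ give
\begin{align}
C_u'&=a\artanh(cv)-\artanh(bcv)=\sum_{k\text{ odd}}c^k(a-b^k)\frac{v^k}{k},\\
C_u'+G_u'&=\artanh v-a\artanh(bv)=\sum_{k\text{ odd}}(1-ab^k)\frac{v^k}{k}.
\end{align}
The coefficient ratios are $\lambda_k=c^k(a-b^k)/(1-ab^k)$. Since $c\le(a-b^k)/(1-ab^k)\le1$, we have $c^{k+1}\le\lambda_k\le c^k$, so $\lambda_k$ is non-increasing. Hence $C_u'/(C_u'+G_u')$ is non-increasing, and so is $C_u'/G_u'$. This completes the binary case.

Now let $q\ge3$. For $r=0$, (\ref{ext}) follows from Lemma \ref{props}. For small $r>0$, it suffices to find $\lambda>0$ such that $\pi_r$ maximizes
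\begin{align}
\Psi_\lambda(\pi)\triangleq\psi(\pi)-\lambda G_u(\pi)=\psi(\pi)-\lambda H(\pi W_u)+\lambda H(\pi),
\end{align}
since $\E\Psi_\lambda(\Pi)\le\Psi_\lambda(\pi_r)$ is then (\ref{ext}). All constants below are uniform for $(t,u)$ near $(t_0,u_0)$.

Near the vertex $\pi_0$, use the coordinates $\pi(1),\dots,\pi(q-1)$. Along each edge, $\psi$ is convex and is smaller at the midpoint than at the ends. Its partial derivatives at $\pi_0$ are thus negative. Choose a small box around $\pi_0$ on which $\pi(0)\ge1/2$, the second derivatives of $\psi$ are bounded, and $-c_2\le\partial_j\psi\le-c_1<0$.

The function $\psi$ is largest only at the vertices, and $G_u$ is bounded. So for small $\lambda$, every maximizer of $\Psi_\lambda$ lies in this box, up to a permutation of the letters. No coordinate of a maximizer is zero, because $H$ has infinite slope there. The gradient therefore vanishes, that is, $\lambda\log(\pi(0)/\pi(j))=-\partial_j\psi+O(\lambda)$. For small $\lambda$, this gives
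\begin{align}
\tfrac12e^{-2c_2/\lambda}\le\pi(j)\le e^{-c_1/(2\lambda)},\qquad j=1,\dots,q-1.\label{box}
\end{align}
On the convex set (\ref{box}), the Hessian of $\Psi_\lambda$ is at most $(O(1)-\lambda e^{c_1/(2\lambda)})I$, which is negative definite for small $\lambda$.

Hence there is $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, the maximizer near $\pi_0$ is unique. By symmetry, it has the form $\pi_{r(\lambda)}$. Uniqueness makes $r(\lambda)$ continuous. By (\ref{box}), $r(\lambda)\to0$ as $\lambda\to0$, and $r(\lambda_0)\ge\frac12e^{-2c_2/\lambda_0}$. Thus $r(\lambda)$ takes every sufficiently small positive value.
\end{IEEEproof}

Define $r$ and $r'$ by $G_t(\pi_r)=\E G_t(\Pi)$ and $G_u(\pi_{r'})=\E G_u(\Pi')$. Suppose first that $q=2$.

We claim that $r\le r'$. For $L=0$, the two are equal. For $L>0$, Lemma \ref{extremal} with $\psi=G_u-G_t$ gives $\E G_t(\Pi')\ge G_t(\pi_{r'})$. By (\ref{s2}), $G_t(\pi_r)\ge G_t(\pi_{r'})$, which proves the claim.

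Next, (\ref{s1}) and Lemma \ref{extremal} at level $t$ with $\psi=T_t$ give $r*t\ge r+\Delta$. Let $\bar h(x)=h(\min\{x,\theta\})$, which is concave on $[0,\infty)$. Then
\begin{align}
h(r'*u)-h(r')&\ge L+h(r*t)-h(r)\label{f1}\\
&\ge L+\bar h(r+\Delta)-\bar h(r)\nonumber\\
&\ge L+\bar h(r'+\Delta)-\bar h(r'),\label{f2}
\end{align}
where (\ref{f1}) follows from (\ref{s2}), and (\ref{f2}) follows from concavity and $r\le r'$. Finally, (\ref{s3}) and Lemma \ref{extremal} with $\psi=C_u$ give
\begin{align}
E\le\min\{S(r',r'*u),\ R-h(r'*u)+h(r')\}.\label{f3}
\end{align}
As $E>0$, we have $r'*u<\theta$. So (\ref{f2}) shows that $r'$ is admissible and that $r'*u\ge s_{r'}$. Neither term in (\ref{f3}) decreases when $r'*u$ is replaced by $s_{r'}$. Hence $E\le E^*(R,L)$, which proves part 1 of Theorem \ref{main}.

Now let $q\ge3$. Inserting the maxima of Lemma \ref{props} into (\ref{s1})--(\ref{s3}) gives
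\begin{align}
t\ge\Delta,\qquad h(u)-h(t)\ge L,\qquad E\le\E C_u(\Pi')\le D_2(u\|p).\label{crude}
\end{align}
In particular, $u\ge s_0$. Suppose that $R\ge D_2(s_0\|p)+L+h(\Delta)-\zeta$. The achievability result with $r=0$ gives $E\ge D_2(s_0\|p)-\zeta$. As $\zeta\to0$, (\ref{crude}) forces $u\to s_0$ and $t\to\Delta$. It also forces $\Pi'$ to concentrate at the vertices, which are the only maximizers of $C_{s_0}$. Hence $\E G_u(\Pi')\to h(s_0)$ and $r'\to0$.

For a sufficiently small $\zeta>0$, Lemma \ref{extremal} therefore applies to $\Pi'$. It gives $r\le r'$ as before, so it applies to $\Pi$ as well. The argument for $q=2$ now goes through unchanged. Thus $E(R,L)=E^*(R,L)$ for all $R\ge D_2(s_0\|p)+L+h(\Delta)-\zeta$.

It remains to identify the critical rate, for any $q$. Let $r>0$ be admissible with $S(r,s_r)>0$. We can write $r+\Delta=r*t$ and $s_r=r*u$ with $\Delta\le t\le u<p$. By Lemma \ref{props}, $L=(G_u-G_t)(\pi_r)\le h(u)-h(t)$, so $u\ge s_0$, and
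\begin{align}
S(r,s_r)=C_u(\pi_r)<D_2(u\|p)\le D_2(s_0\|p).
\end{align}
At $r=0$, the two terms in (\ref{formula}) are $D_2(s_0\|p)$ and $R-L-h(\Delta)$. The maximum in (\ref{formula}) is attained. Hence $E^*(R,L)\le D_2(s_0\|p)$, with equality if and only if $R\ge D_2(s_0\|p)+L+h(\Delta)$.

Taking $R$ large gives $E(\infty,L)=D_2(s_0\|p)$. By Fano's inequality, $\Lambda=h(\Delta)$, attained at the uniform distribution, so $R_c$ has the value in (\ref{critical}). Since $E(R,L)$ is non-decreasing in $R$, parts 2 and 3 of Theorem \ref{main} follow.

For Corollary \ref{keyed}, the adversary applies the given guessing rule to each letter and submits the result. This is the attack analyzed above for $L=0$. The bound holds for every set satisfying (\ref{large}), and hence for every value of the key. The converse is now complete.

\section{Conclusion}
We extended the deception problem of \cite{KCL} to compressed enrollment and multiple attempts, with no false rejection. For finite memoryless sources, the uncompressed exponent is retained above the rate $R_c$. For the symmetric source with Hamming distortion and a positive uncompressed exponent, $R_c$ is the exact threshold. Below it, quantization followed by binning is optimal at all rates for the binary alphabet, and on an interval of rates for larger alphabets. The trade-off remains open for general sources, and for larger alphabets at low rates.

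\end{document}
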